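# THE COMPLEXITY OF CONSTRUCTING $\mathcal B$-ESSENTIAL GRAPHS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The $\mathcal B$-*essential graph* represents an LWF Markov equivalence class of chain graphs under a labelled block ordering $\mathcal B$. Essential graphs of DAGs and largest chain graphs are special cases. La Rocca and Roverato construct it by testing every meta-arrow once, on a graph that changes between tests. We show that one test per chain component, performed on the input graph, is enough, the remaining work being linear. For $n$ vertices and $m$ edges this gives deterministic running times $O(\kappa(n+m))$, $O(n^{\omega+\varepsilon})$ and $O(n+m^{1.346})$. Here $\kappa$ is the largest size of a clique inside a chain component of an unconstrained block, and $\omega$ is the matrix multiplication exponent. Results of three recent preprints lower the last exponent to $1.33332$, below $4/3$. Without unconstrained blocks the time is linear. With them, the construction is equivalent, up to polylogarithmic factors, to finding the zero submatrices in a list of submatrices of a Boolean matrix. That problem includes triangle detection in dense graphs.

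## 1 INTRODUCTION

A *chain graph* (CG) describes conditional independencies by means of arrows and lines, and has directed acyclic graphs (DAGs) and undirected graphs as special cases. We interpret CGs through the LWF Markov property; see Cowell *et al.* (1999).

Distinct CGs can describe the same model, so structural learning calls for one representative per equivalence class. The usual choices are the *largest chain graph* of Frydenberg (1990) and, for DAGs, the *essential graph* of Andersson *et al.* (1997). Roverato and La Rocca (2006) brought the two together. They specify a family of CGs by a *labelled block ordering* $\mathcal B$ and represent each of its equivalence classes by a $\mathcal B$-*essential graph*.

A search procedure may have to compute such a representative many times. For DAGs, the algorithm of Chickering (1995) takes linear time. For CGs there are the procedures of Studený (1997), Volf and Studený (1999) and Roverato (2005); see also Studený *et al.* (2009). La Rocca and Roverato proved that, for any $\mathcal B$, a single pass over suitably sorted meta-arrows suffices. Their theorem counts visits to meta-arrows rather than elementary operations, and each visit depends on the earlier ones. To our knowledge, the complexity of the problem has not been determined, even for largest chain graphs.

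We strengthen their theorem in three ways.

- Each chain component has to be tested against only one other component. These tests are independent of one another, and everything else takes linear time (Theorem 1).
- If unconstrained blocks are allowed, the construction has the same complexity exponent as an elementary problem on Boolean matrices (Theorem 2). The reductions in both directions are deterministic and need no complexity assumption.
- The construction can be carried out within the time bounds stated in the abstract (Theorem 3), and so can a test of Markov equivalence. Lowering the exponent of $n^{\omega}$ would mean detecting triangles faster than matrices can be multiplied (Corollary 1).

Several ideas are borrowed. Comparing a vertex with its last parent is Chickering's idea, and for DAGs with their usual essential graph our algorithm is a form of his. The strategy of compressing a sparse instance and then multiplying rectangular matrices, with the analysis leading to the exponent $1.346$, comes from the work of Abboud *et al.* (2024) on sparse matrix products. Our compression uses the superimposed codes of Indyk (1997), as constructed by Dudek *et al.* (2020). Our hardness reduction is in the style of Kratsch and Spinrad (2006). Wienöbst *et al.* (2021) used triangle detection for a different problem on graphical models, the extension of a partially directed graph to a DAG.

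Section 2 recalls the necessary theory. Section 3 gives the algorithm and proves it correct, and Section 4 studies the complexity of the problem.

## 2 $\mathcal B$-ESSENTIAL GRAPHS

We use the standard terminology of Cowell *et al.* (1999). A CG $\mathcal G$ has vertex set $V$, with $n=|V|$, and $m$ pairs of adjacent vertices. It is given by adjacency lists, and times refer to a random access machine with words of logarithmic length. The notation $\tilde O$ hides polylogarithmic factors, and $\varepsilon>0$ is an arbitrary constant.

We write $N[\alpha]$ for the set consisting of $\alpha$ and all vertices adjacent to it. For a chain component $D$, the set $\mathrm{pa}_{\mathcal G}(D)$ consists of the tails of the arrows pointing into $D$. If $A$ is another component, the arrows from $A$ to $D$, when there are any, form the *meta-arrow* $A\rightrightarrows D$. To *merge* it is to turn all these arrows into lines.

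**Definition 1.** A *labelled block ordering* $\mathcal B=(V_i^{\ell_i})_{i=1}^k$ is an ordered partition of $V$ with labels $\ell_i\in\{u,d,g\}$. A CG is a $\mathcal B$-*CG* if edges between blocks are arrows directed towards the later block, blocks labelled $u$ contain no arrows, and blocks labelled $d$ contain no lines. Blocks labelled $g$ are *unconstrained*.

A *weakly* $\mathcal B$-consistent CG may have lines in a block labelled $d$, provided that the chain components there are decomposable and none of these lines belongs to a flag. The $\mathcal B$-*essential graph* $\mathcal G^{\mathcal B}$ is the smallest weakly $\mathcal B$-consistent CG that is larger than all $\mathcal B$-CGs equivalent to $\mathcal G$. It is the largest chain graph for $\mathcal B=(V^g)$ and the essential graph for $\mathcal B=(V^d)$.

**Definition 2.** A meta-arrow $A\rightrightarrows D$ of a weakly $\mathcal B$-consistent CG $\mathcal H$ is $\mathcal B$-*insubstantial* if:

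(a) $A$ and $D$ lie in the same block;

(b) $\mathrm{pa}_{\mathcal H}(D)\cap A$ is complete;

(c) $\mathrm{pa}_{\mathcal H}(D)\setminus A\subseteq \mathrm{pa}_{\mathcal H}(\alpha)$ for every $\alpha\in\mathrm{pa}_{\mathcal H}(D)\cap A$;

(d) when the block is labelled $d$, the inclusions in (c) are equalities.

The following result is all we need from the theory.

**Fact 1** (Roverato and La Rocca (2006)). *Starting from a $\mathcal B$-CG $\mathcal G$, successive mergers of $\mathcal B$-insubstantial meta-arrows produce weakly $\mathcal B$-consistent CGs equivalent to $\mathcal G$. If a graph so produced has no $\mathcal B$-insubstantial meta-arrow, it is $\mathcal G^{\mathcal B}$.*

## 3 CONSTRUCTION FROM THE INPUT GRAPH

We first single out one meta-arrow entering each chain component that has parents. We then show that these meta-arrows are the only ones that need to be examined.

### 3.1 ELIGIBLE CHAIN COMPONENTS

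Let $\mathcal G$ be a $\mathcal B$-CG. Order its chain components as $D_1,\dots,D_s$, so that all arrows point from earlier to later components. For a component $D$ put $P_D=\mathrm{pa}_{\mathcal G}(D)$. If $P_D\neq\emptyset$, let $\lambda(D)$ be the last component meeting $P_D$, and put $X_D=P_D\cap\lambda(D)$.

**Definition 3.** A component $D$ is *eligible* if $P_D\ne\emptyset$, the components $D$ and $\lambda(D)$ lie in the same block, and
$$P_D\subseteq N[\alpha]\quad\text{for every }\alpha\in X_D. \tag{1}$$

The vertices of $P_D\setminus X_D$ lie in components earlier than $\lambda(D)$. Any edge joining one of them to $X_D$ therefore points into $X_D$. Hence an eligible component satisfies
$$P_D\setminus X_D\subseteq P_{\lambda(D)}. \tag{2}$$

### 3.2 THE ALGORITHM AND ITS CORRECTNESS

Algorithm 1 assigns to each component $D$ a component $\rho(D)$, called its *root*. The root of a vertex is the root of its component.

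---

**Algorithm 1** Construction of $\mathcal G^{\mathcal B}$ from roots

**Input:** a $\mathcal B$-CG $\mathcal G$. **Output:** $\mathcal G^{\mathcal B}$.

1. Order the chain components and compute the sets $P_D$, $\lambda(D)$ and $X_D$.
2. Determine which components are eligible.
3. For $D=D_1,\dots,D_s$ in turn:
   - set $\rho(D)=D$;
   - if $D$ is eligible, let $R=\rho(\lambda(D))$, and reset $\rho(D)=R$ provided that the block of $D$ is not labelled $d$ or that $P_R\subseteq P_D$.
4. Return $\mathcal G$ with every arrow whose endpoints have the same root turned into a line.

---

Call $D$ *linked* if $\rho(D)\neq D$. The roots are exactly the components that are not linked. All components with root $R$ lie in one block, and $R$ is the earliest of them. In particular, no vertex of $P_R$ has root $R$.

For example, take $\alpha\to\gamma\leftarrow\beta$ and $\gamma\to\delta$ in a single block. Only $\{\delta\}$ is eligible. It is linked under the label $g$, which gives the line $\gamma-\delta$. Under the label $d$ it is not linked, since $\alpha$ and $\beta$ are not parents of $\delta$.

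The next lemma explains why earlier mergers can be ignored in step 2.

**Lemma 1.** *Let $D$ be a component with root $R$. Then:*

(i) *every vertex of $P_D$ has root $R$ or belongs to $P_R$;*

(ii) *every vertex of $P_D$ with root $R$ is adjacent to all other vertices of $P_D$.*

*Proof.* We use induction along the ordering. For $D=R$, (i) is trivial and (ii) is vacuous. Otherwise $D$ is eligible, and $C=\lambda(D)$ is an earlier component with root $R$.

The vertices of $X_D$ have root $R$, and by (2) the other vertices of $P_D$ belong to $P_C$. So (i) for $D$ follows from (i) for $C$.

Now let $\alpha,\beta\in P_D$ be distinct, with $\alpha$ having root $R$. If one of them belongs to $X_D$, they are adjacent by (1). If not, both belong to $P_C$, and they are adjacent by (ii) for $C$. $\square$

**Theorem 1.** *For every $\mathcal B$-CG $\mathcal G$, Algorithm 1 returns $\mathcal G^{\mathcal B}$. Apart from step 2, it takes $O(n+m)$ time.*

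*Proof.* For $0\le t\le s$, obtain $\mathcal H_t$ from $\mathcal G$ by turning into lines the arrows whose endpoints lie in $D_1\cup\dots\cup D_t$ and have the same root. Thus $\mathcal H_0=\mathcal G$, the output is $\mathcal H_s$, and every arrow of $\mathcal H_t$ is an arrow of $\mathcal G$.

For a root $R$ among $D_1,\dots,D_t$, let $A_t(R)$ be the union of those $D_i$, $i\le t$, that have root $R$. This set is connected by lines in $\mathcal H_t$, because each linked $D_i$ in it is joined to $\lambda(D_i)$. No line leaves it. So the chain components of $\mathcal H_t$ are the sets $A_t(R)$ together with $D_{t+1},\dots,D_s$. Moreover,
$$\mathrm{pa}_{\mathcal H_t}(A_t(R))=P_R. \tag{3}$$
Indeed, the arrows into $R$ remain arrows. Conversely, the tail of an arrow of $\mathcal H_t$ into $A_t(R)$ does not have root $R$, so it belongs to $P_R$ by Lemma 1(i).

We first show, by induction on $t$, that $\mathcal H_t$ arises from $\mathcal G$ by merging $\mathcal B$-insubstantial meta-arrows. Put $D=D_t$ and $\mathcal H=\mathcal H_{t-1}$. If $D$ is not linked, then $\mathcal H_t=\mathcal H$. Otherwise let $R=\rho(D)$ and $A=A_{t-1}(R)$. Then $\mathcal H_t$ results from merging $A\rightrightarrows D$ in $\mathcal H$. We have $\mathrm{pa}_{\mathcal H}(D)=P_D$, and $P_D\cap A$ consists of the vertices of $P_D$ with root $R$. We check Definition 2.

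- Condition (a) holds because $A\cup D$ has a single root.
- Condition (b) follows from Lemma 1(ii).
- For (c), let $\alpha\in P_D\cap A$ and $\beta\in P_D\setminus A$. By Lemma 1, $\beta$ belongs to $P_R$ and is adjacent to $\alpha$. The component of $\beta$ precedes $R$, and hence precedes that of $\alpha$. So $\beta\to\alpha$ in $\mathcal G$. This remains an arrow in $\mathcal H$, since the two roots differ.
- For (d), suppose the block is labelled $d$. Step 3 ensures $P_R\subseteq P_D$. By (3), every $\alpha\in A$ then satisfies $\mathrm{pa}_{\mathcal H}(\alpha)\subseteq P_R\subseteq P_D\setminus A$, which is the inclusion opposite to (c).

We next show that $\mathcal H_s$ has no $\mathcal B$-insubstantial meta-arrow. Suppose that $A\rightrightarrows A'$ is one, where $A=A_s(R)$ and $A'=A_s(R')$. By (3), the parent set of $A'$ is $P=P_{R'}$. Choose $\alpha\in P\cap A$. By (c), every vertex of $P\setminus A$ is a parent of $\alpha$ in $\mathcal G$, so its component precedes that of $\alpha$. It follows that $\lambda(R')\subseteq A$, that is, $\rho(\lambda(R'))=R$. Conditions (b) and (c) say that each vertex of $P\cap A$ is adjacent to all other vertices of $P$. Together with (a), this makes $R'$ eligible.

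If the block is not labelled $d$, then step 3 links $R'$. If it is labelled $d$, then $\{\alpha\}$ is a component of $\mathcal G$ that either equals $R$ or is linked with root $R$. In both cases $P_R\subseteq\mathrm{pa}_{\mathcal G}(\alpha)$. These arrows into $\alpha$ remain in $\mathcal H_s$, so (d) gives
$$P_R\subseteq\mathrm{pa}_{\mathcal H_s}(\alpha)=P\setminus A.$$
Again step 3 links $R'$. This is impossible, since $R'$ is a root. Fact 1 now gives $\mathcal H_s=\mathcal G^{\mathcal B}$.

Finally, steps 1 and 4 take linear time, and $\sum_D|P_D|\le m$. To test $P_R\subseteq P_D$ in step 3, mark the vertices of $P_D$ and scan $P_R$ until an unmarked vertex is met or the list ends. This costs $O(1+|P_D|)$, so step 3 is linear too. $\square$

*Remark.* In a block labelled $g$, a component is linked exactly when it is eligible. The chain components of the largest chain graph are thus the unions over the trees of the forest joining each eligible $D$ to $\lambda(D)$.

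## 4 COMPLEXITY OF THE CONSTRUCTION

By Theorem 1, only the cost of the tests (1) is at issue. We identify a matrix problem with the same complexity, and then derive running times.

### 4.1 EQUIVALENCE WITH A SUBMATRIX PROBLEM

**Definition 4.** An instance of the *submatrix problem* consists of a Boolean matrix $Z$, with nonempty row set $U$ and column set $W$, and a list of pairs $(X_j,Y_j)_{j\in J}$ with $X_j\subseteq U$ and $Y_j\subseteq W$. The task is to decide, for every $j$, whether $Z$ vanishes on $X_j\times Y_j$. The *size* of the instance is
$$M=|U||W|+\sum_{j\in J}(1+|X_j|+|Y_j|).$$

The size counts every entry of $Z$. We therefore cannot take for $Z$ the non-adjacency matrix of a sparse graph, and we compress that matrix with the following tool.

**Fact 2** (Dudek *et al.* (2020), Theorem 2.10). *Let $S_1,\dots,S_z$ be subsets, each with at most $b$ elements, of a set $\Omega$ with $L=zb$ elements. In deterministic $\tilde O(L)$ time one can compute a set $W$ of size $O(b\log^5L)$ and subsets $\varphi(v)\subseteq W$ of size $O(\log^2L)$, for $v\in\Omega$, such that*
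$$v\in S_i\iff\varphi(v)\subseteq\varphi(S_i),\qquad\text{where }\varphi(S)=\bigcup_{v'\in S}\varphi(v').$$

**Theorem 2.** (i) *For every $\mathcal B$, the construction of $\mathcal G^{\mathcal B}$ reduces, in deterministic time $O(n)+\tilde O(m)$, to $O(\log m)$ instances of the submatrix problem, each of size $\tilde O(m)$.*

(ii) *Fix any sequence of labels containing $g$. An instance of the submatrix problem of size $M$ reduces, in deterministic time $O(M)$, to the construction of one $\mathcal B$-essential graph with these labels and with $O(M)$ vertices and edges.*

*Consequently, for any such sequence, the infimum of the exponents $c$ for which $\mathcal G^{\mathcal B}$ can be constructed in time $O((n+m)^c)$ equals the infimum of those for which the submatrix problem can be solved in time $O(M^c)$.*

*Proof.* (i) It suffices to decide (1) for all components with parents. Discard the isolated vertices, so that $n\le2m$ and $\sum_\alpha|N[\alpha]|\le4m$. For each power of two $b\le4m$, put
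$$U_b=\{\alpha: b/2<|N[\alpha]|\le b\}.$$
These sets partition the vertices, and $|U_b|\le 8m/b$.

For each nonempty $U_b$, apply Fact 2 to the sets $N[\alpha]$, $\alpha\in U_b$. To do so, add empty sets until there are $z=\lceil8m/b\rceil$ sets, and add dummy elements to $V$ until it has $L=zb\le12m$ elements. Define a matrix with rows $U_b$ and columns $W$ by
$$Z(\alpha,w)=1\iff w\notin\varphi(N[\alpha]).$$
It has $\tilde O(m)$ entries. To each component $D$ with parents assign the pair $(X_D\cap U_b,\ \varphi(P_D))$. Since $\sum_D|P_D|\le m$, the instance has size $\tilde O(m)$ and can be built in $\tilde O(m)$ time.

The submatrix assigned to $D$ vanishes exactly when $\varphi(P_D)\subseteq\varphi(N[\alpha])$ for all $\alpha\in X_D\cap U_b$. By Fact 2, this means that $P_D\subseteq N[\alpha]$ for all these $\alpha$. So (1) holds exactly when the submatrix assigned to $D$ vanishes for every $b$.

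(ii) After transposing if necessary, assume $|W|\le|U|$, and regard $U$, $W$ and $J$ as disjoint. Add a vertex $w_0$ and put $C=W\cup\{w_0\}$. Define $\mathcal G$ on $U\cup C\cup J$ by the following edges:

- a line between any two vertices of $C$;
- an arrow $v\to w_0$ for every $v\in U$;
- an arrow $v\to w$ for every $v\in U$ and $w\in W$ with $Z(v,w)=0$;
- an arrow into $j\in J$ from every vertex of $X_j\cup Y_j\cup\{w_0\}$.

This is a CG, and it has $O(M)$ edges because $|W|^2\le|U||W|$. Place it in a block labelled $g$, and put one isolated vertex in each other block.

Order the components so that the singletons of $U$ precede $C$, which precedes the singletons of $J$. Then $\lambda(\{j\})=C$. The only adjacencies required by (1) that can be missing are those between $X_j$ and $Y_j$. Hence $\{j\}$ is eligible exactly when $Z$ vanishes on $X_j\times Y_j$. By Theorem 1, this happens exactly when the edge between $w_0$ and $j$ is a line in $\mathcal G^{\mathcal B}$.

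The final statement follows from (i) and (ii). $\square$

### 4.2 RUNNING TIMES

Let $\omega(a,b,c)$ be the exponent of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix in characteristic zero, and let $\omega=\omega(1,1,1)$. This function is symmetric, positively homogeneous and convex (Lotti and Romani (1983)). Cutting a matrix into blocks gives $\omega(a+x,b,c)\le x+\omega(a,b,c)$ for $x\ge0$. Let $\mu$ be the solution of $\omega(1,1,\mu)=1+2\mu$. Alman *et al.* (2025) proved that $\mu<0.5275$.

Our smallest exponents also use three results from recent preprints. Nothing else in the paper depends on them.

- **(P1)** $\omega\le9/4$ (OpenAI (2026)).
- **(P2)** $\omega(1,1,1/2)=2$, so that $\mu=1/2$ (Uznański (2026), Corollary 1.2).
- **(P3)** Consider a tripartite graph with parts of sizes $N$, $N$ and $\sqrt N$, and with $O(N^{3/2})$ edges between the two large parts. One can decide which of these edges lie in a triangle in time $O(N^{2-\eta})$, where $\eta=0.0002666$ (arXiv:2612.46974, Corollary 1.2 and Lemma 7.7). This extends a result of Alman and Vassilevska Williams (2026) for a smaller third part.

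**Lemma 2.** *The submatrix problem can be solved deterministically in time $O(M^{1+\mu/(1+\mu)+\varepsilon})$. Given (P1)–(P3), it can be solved in time $O(M^{4/3-\eta/15+\varepsilon})$.*

*Proof.* Assume $|W|\le|U|$ and write $|W|=M^\sigma$. Then $\sigma\le1/2$ and $|U|\le M^{1-\sigma}$.

Fix $\tau\in(0,1/2)$. Inspect, entry by entry, all submatrices with $\min(|X_j|,|Y_j|)\le M^\tau$. This takes $O(M^{1+\tau})$ time. At most $M^{1-\tau}$ pairs remain, and if any remain then $\sigma>\tau$.

Multiply the incidence matrix of the remaining sets $X_j$ by $Z$, over the integers. Submatrix $j$ vanishes exactly when row $j$ of the product vanishes on $Y_j$. The product takes time $O(M^{\omega(1-\tau,1-\sigma,\sigma)+\varepsilon})$. This bound is uniform in $\sigma$, because the exponents of the dimensions can be rounded up to a finite grid depending on $\varepsilon$.

The point $(1-\sigma,\sigma)$ lies on the segment between $(1-\tau,\tau)$ and $(\tau,1-\tau)$. By convexity and symmetry,
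$$\omega(1-\tau,1-\sigma,\sigma)\le\omega(1-\tau,1-\tau,\tau).$$
For $\tau=\mu/(1+\mu)$, the right side equals $\omega(1,1,\mu)/(1+\mu)=1+\tau$. This proves the first bound.

For the second bound, put $x=\eta/15$ and $\tau=1/3-x$, and write $\sigma=1/3+y$. Direct inspection now costs $O(M^{4/3-x})$, and we may assume $-x<y\le1/6$.

Suppose first that $y\ge8x$. By (P2), $\omega(\frac23,\frac23,\frac13)=\frac43$. By (P1), $\omega(\frac23,\frac12,\frac12)\le\frac16+\frac98=\frac{31}{24}$. Convexity gives
$$\omega\left(\tfrac23+x,\tfrac23-y,\tfrac13+y\right)\le x+(1-6y)\tfrac43+6y\cdot\tfrac{31}{24}=\tfrac43+x-\tfrac y4\le\tfrac43-x.$$
So the matrix product is fast enough.

Suppose instead that $y<8x$, so that $|y|\le8x$. Put $N=\lceil M^{2/3}\rceil$. Cut the remaining indices $j$ into groups of size at most $N$, the set $U$ into groups of size at most $N$, and $W$ into groups of size at most $\sqrt N$. There are $O(M^{x+|y|})=O(M^{9x})$ triples of groups.

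For each triple, build in $O(M)$ time the tripartite graph joining $j$ to $X_j$ and $Y_j$, and joining $v\in U$ to $w\in W$ when $Z(v,w)=1$. Pad its parts with isolated vertices to sizes $N$, $N$ and $\sqrt N$. It has at most $M\le N^{3/2}$ edges between the two large parts. Submatrix $j$ is nonzero exactly when, in one of these graphs, an edge from $j$ to $U$ lies in a triangle. By (P3), the total time has exponent
$$9x+\tfrac23(2-\eta)=\tfrac43-x. \qquad\square$$

Let $\kappa$ be the largest size of a complete subset of a chain component of $\mathcal G$ lying in a block labelled $g$. Put $\kappa=1$ if there is no such block.

**Theorem 3.** *For every $\mathcal B$-CG $\mathcal G$, the graph $\mathcal G^{\mathcal B}$ can be constructed deterministically within each of the following time bounds:*

(i) *$O(\kappa(n+m))$, without matrix multiplication;*

(ii) *$O(n^{\omega+\varepsilon})$;*

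(iii) *$O(n+m^{1+\mu/(1+\mu)+\varepsilon})$, and hence $O(n+m^{1.346})$.*

*Given (P1), bound (ii) is $O(n^{9/4+\varepsilon})$. Given (P2), bound (iii) is $O(n+m^{4/3+\varepsilon})$. Given (P1)–(P3), time $O(n+m^{1.33332})$ suffices, by a deterministic reduction to the algorithm of (P3).*

*Proof.* By Theorem 1, we need only decide (1) for the components $D$ that lie in the same block as $\lambda(D)$. That block is labelled $d$ or $g$.

For (i), work in rounds. In each round, every undecided component $D$ selects a new vertex $\alpha\in X_D$ and tests whether $P_D\subseteq N[\alpha]$. The component is decided when a test fails or $X_D$ is exhausted. Group the tests of a round by $\alpha$. For each selected $\alpha$, mark $N[\alpha]$, scan the corresponding lists $P_D$, and remove the marks. A round then takes $O(n+m)$ time.

If $D$ takes part in round $r$, its first $r-1$ selected vertices have passed their tests. Its first $r$ selected vertices therefore form a complete subset of $\lambda(D)$. Components in blocks labelled $d$ are singletons, so $r\le\kappa$ in all cases.

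For (ii), one product of matrices of order at most $n$ gives all the numbers $|P_D\cap N[\alpha]|$. Comparing them with $|P_D|$ decides (1).

Bound (iii) and the final bound follow from Theorem 2(i) and Lemma 2. Numerically, $1+0.5275/1.5275<1.346$ and $4/3-\eta/15<1.33332$. $\square$

*Remark.* Bound (i) is linear, and so optimal, when no block is labelled $g$. It is also linear for every $\mathcal B$ when the cliques within chain components have bounded size. This covers the largest chain graph of a DAG, whatever its degrees.

**Corollary 1.** *The Markov equivalence of two CGs can be tested within the bounds of Theorem 3, with $\mathcal B=(V^g)$ and with $m$ and $\kappa$ taken as maxima over the two graphs.*

*Conversely, let $c\ge2$. Suppose that largest chain graphs can be constructed, or Markov equivalence can be tested, in time $O(n^c)$, $O((n+m)^{c/2})$ or $O(\kappa^{c-2}(n+m))$. Then a triangle in a graph on $N$ vertices can be detected in time $O(N^c)$.*

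*Proof.* Two CGs are equivalent exactly when their largest chain graphs coincide (Frydenberg (1990)), and these can be compared in linear time.

For the converse, let $Z$ be the adjacency matrix of the given graph. For each vertex $j$, let both $X_j$ and $Y_j$ be its set of neighbours. The graph is triangle-free exactly when all these submatrices vanish. The CG $\mathcal G$ in the proof of Theorem 2(ii) has $3N+1$ vertices, $O(N^2)$ edges and $\kappa=N+1$. This proves the claim for largest chain graphs.

For equivalence testing, obtain a CG $\mathcal G'$ from $\mathcal G$ by turning all arrows from $C$ to $J$ into lines. It has the same values of $n$ and $m$, and $\kappa\le N+2$. If all submatrices vanish, the vertices of $J$ can be merged one at a time into the component containing $C$. Each merger satisfies Definition 2, so $\mathcal G'$ is equivalent to $\mathcal G$.

Otherwise $Z(v,w)=1$ for some $j$, $v\in X_j$ and $w\in Y_j$. Then $v\to j\leftarrow w$ is a minimal complex of $\mathcal G$ but not of $\mathcal G'$. Equivalent CGs have the same minimal complexes (Frydenberg (1990)), so the two graphs are not equivalent. $\square$

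*Remark.* Call an algorithm combinatorial, in the usual informal sense, if it avoids fast matrix multiplication. A combinatorial algorithm with time $O(\kappa^{1-\varepsilon}(n+m))$ would detect triangles in truly subcubic time. By Vassilevska Williams and Williams (2018), it would then give a truly subcubic combinatorial algorithm for Boolean matrix multiplication. These lower bounds are relative to other problems. Theorem 2 shows that the exponent of $\mathcal B$-essential graph construction equals that of the submatrix problem, but its numerical value remains open.

## REFERENCES

ABBOUD, A., BRINGMANN, K., FISCHER, N., KÜNNEMANN, M. (2024): The time complexity of fully sparse matrix multiplication. *Proceedings of SODA 2024*. arXiv:2309.06317.

ALMAN, J., DUAN, R., VASSILEVSKA WILLIAMS, V., XU, Y., XU, Z., ZHOU, R. (2025): More asymmetry yields faster matrix multiplication. *Proceedings of SODA 2025*. arXiv:2404.16349.

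ALMAN, J., VASSILEVSKA WILLIAMS, V. (2026): Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

ANDERSSON, S.A., MADIGAN, D., PERLMAN, M.D. (1997): A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics, 25*, 505–541.

arXiv:2612.46974: Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. Preprint.

CHICKERING, D.M. (1995): A transformational characterization of equivalent Bayesian network structures. *Proceedings of UAI 1995*, 87–98.

COWELL, R.G., DAWID, A.P., LAURITZEN, S.L., SPIEGELHALTER, D.J. (1999): *Probabilistic Networks and Expert Systems*. Springer-Verlag, New York.

DUDEK, B., GAWRYCHOWSKI, P., STARIKOVSKAYA, T. (2020): Generalised pattern matching revisited. *Proceedings of STACS 2020*. Theorem numbering as in arXiv:2001.05976.

FRYDENBERG, M. (1990): The chain graph Markov property. *Scandinavian Journal of Statistics, 17*, 333–353.

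INDYK, P. (1997): Deterministic superimposed coding with applications to pattern matching. *Proceedings of FOCS 1997*.

KRATSCH, D., SPINRAD, J. (2006): Between $O(nm)$ and $O(n^\alpha)$. *SIAM Journal on Computing, 36*, 310–325.

LA ROCCA, L., ROVERATO, A.: Efficient construction of $\mathcal B$-essential graphs. Short paper; journal version in *Statistical Methods and Applications*, doi:10.1007/s10260-007-0050-z.

LOTTI, G., ROMANI, F. (1983): On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science, 23*, 171–185.

OPENAI (2026): An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

ROVERATO, A. (2005): A unified approach to the characterisation of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scandinavian Journal of Statistics, 32*, 295–312.

ROVERATO, A., LA ROCCA, L. (2006): On block ordering of variables in graphical modelling. *Scandinavian Journal of Statistics, 33*, 65–81.

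STUDENÝ, M. (1997): A recovery algorithm for chain graphs. *International Journal of Approximate Reasoning, 17*, 265–293.

STUDENÝ, M., ROVERATO, A., ŠTĚPÁNOVÁ, Š. (2009): Two operations of merging and splitting components in a chain graph. *Kybernetika, 45*, 208–248.

UZNAŃSKI, P. (2026): Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

VASSILEVSKA WILLIAMS, V., WILLIAMS, R.R. (2018): Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM, 65*(5), article 27.

VOLF, M., STUDENÝ, M. (1999): A graphical characterization of the largest chain graphs. *International Journal of Approximate Reasoning, 20*, 209–236.

WIENÖBST, M., BANNACH, M., LIŚKIEWICZ, M. (2021): Extendability of causal graphical models: algorithms and computational complexity. *Proceedings of UAI 2021*.
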